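# A short proof of strong convergence for the zero point problem of monotone operators in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Eskandani and Raeisi proved that a viscosity iteration in an Hadamard space converges strongly to a common zero of finitely many monotone operators which is also a common fixed point of countably many nonexpansive mappings. They assume that such a point exists, that the operators satisfy the range condition, that the parameters obey standard control conditions, and that the contraction constant is less than 1/2. We give a short proof, valid for every contraction constant less than 1. Its central step is to minimize a weighted sum of two strongly convex functions. It uses no Banach limits, approximating curve, weak compactness or auxiliary iteration. The same estimates give their second theorem, on reflexive Hadamard spaces and quasi-nonexpansive mappings that converge uniformly on bounded sets to a demiclosed mapping.

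**Keywords** Proximal point algorithm · Hadamard space · Monotone operator · Viscosity approximation

**Mathematics Subject Classification (2010)** 47H05 · 47H09 · 47J25

## 1 Introduction

The proximal point algorithm looks for a zero of a monotone operator by applying its resolvents repeatedly. In Hilbert spaces it converges weakly under the hypotheses of Rockafellar [19], but Güler [11] showed that strong convergence can fail. A common remedy is to pull each iterate towards a fixed anchor, following Halpern [12], or towards its image under a contraction, following Moudafi [18]. Saejung [20] and Wangkeeree and Preechasilp [24] studied these two methods in Hadamard spaces. Khatibzadeh and Ranjbar [15] developed monotone operators there, using the dual space of [13].

Eskandani and Raeisi [10] combined these ideas in the iteration

$$
\begin{cases}
z_n=J^{A_N}_{\lambda_n^N}\circ\cdots\circ J^{A_1}_{\lambda_n^1}x_n,\\
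y_n=\beta_nx_n\oplus(1-\beta_n)S_nz_n,\\
x_{n+1}=\alpha_nf(y_n)\oplus(1-\alpha_n)y_n,
\end{cases}\tag{1}
$$

where $f$ is a $k$-contraction. Their main result [10, Theorem 3.3] gives strong convergence when $S_n$ is a fixed infinite convex combination of nonexpansive mappings, a solution exists, conditions (H1)–(H3) of Section 3 hold, and $k<1/2$. The proof uses the convergence of Browder's approximating curve, Banach limits, a lemma of Shioji and Takahashi, the fixed points of a product of resolvents, and the two-case argument of Maingé [17].

The shortest alternative we know can be assembled from other results. Khatibzadeh and Mohebbi [14, Theorem 2.3] treat Halpern's iteration for demiclosed, strongly quasi-nonexpansive sequences of mappings. They rely on $\Delta$-compactness, the $\Delta$-lower semicontinuity of the distance, and a lemma of Saejung and Yotkaew [21]; for recent use of such tools, see [4]. One would verify their hypotheses for the mappings $x_n\mapsto y_n$ and run a second iteration with a constant anchor. Suzuki's comparison argument [22] (see [16] for hyperbolic spaces) would then transfer convergence to (1), for any $k<1$.

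In this paper we argue directly, also for any $k<1$. If $x_n$ does not converge to the expected limit $u$, one recursive estimate produces an infinite set of indices along which all residuals vanish and $\varphi(x)=\limsup d^2(x,z_n)$ satisfies
$$\varphi(f(u))<\varphi(u)+d^2(f(u),u).$$
But the minimizer of $t\varphi+(1-t)d^2(\cdot,u)$ must be a common solution for each $t\in(0,1)$, and this gives the opposite inequality in a few lines. None of the tools in the preceding two paragraphs is needed. For the main theorem we quote only three basic CAT(0) inequalities and the Banach contraction principle. A short additional argument proves [10, Theorem 3.4].

Several ingredients are known. Finding fixed points by minimizing $\varphi$ is Edelstein's method of asymptotic centers [9]. Our recursion is that of Xu [25], and keeping the residual inside it is a device from the Hilbert space literature (compare [21, 23]). Inequalities like that of Lemma 3.1 were obtained through Browder's curve in [24], and through a quantitative projection argument, without weak compactness, by Dinis and Pinto [8]. Our contribution is the proof of this inequality by a weighted minimization, which we have not seen elsewhere, and the resulting direct proof of the theorem.

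## 2 Preliminaries and lemmas

Throughout, $(X,d)$ is an Hadamard space, that is, a complete CAT(0) space. We write $(1-t)x\oplus ty$ for the point of the geodesic segment $[x,y]$ at distance $t\,d(x,y)$ from $x$. The quasilinearization of Berg and Nikolaev [3] is
$$
\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big].
$$
It is symmetric, changes sign when a vector is reversed, and satisfies $\langle\overrightarrow{ab},\cdot\rangle+\langle\overrightarrow{bc},\cdot\rangle=\langle\overrightarrow{ac},\cdot\rangle$. We use the following standard inequalities [2, 3], valid for all points of $X$ and $t\in[0,1]$:

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y),\tag{2}$$

$$d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+t\,d(y,y'),\tag{3}$$

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle\le d(a,b)\,d(x,y).\tag{4}$$

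The four lemmas of this section are known. We include their proofs so that nothing is left to citation.

Call a function $\psi$ on a convex set *strongly convex* if
$$\psi((1-t)x\oplus ty)\le(1-t)\psi(x)+t\psi(y)-t(1-t)d^2(x,y).$$
By (2), $d^2(\cdot,z)$ is strongly convex. So is $\varphi=\limsup_n d^2(\cdot,z_n)$ for a bounded sequence $\{z_n\}$. This function is continuous, since $\sqrt\varphi$ is 1-Lipschitz. It is unchanged if $z_n$ is replaced by $z_n'$ with $d(z_n,z_n')\to0$.

**Lemma 2.1** (see [2]) *Let $K\subset X$ be nonempty, closed and convex, and let $\psi:K\to[0,\infty)$ be continuous and strongly convex. Then there is $c\in K$ such that*
$$\psi(x)\ge\psi(c)+d^2(x,c)\qquad(x\in K).$$

*Proof* Strong convexity at midpoints gives $\frac14d^2(x,y)\le\frac12\psi(x)+\frac12\psi(y)-\inf\psi$. Hence a minimizing sequence is Cauchy, and its limit $c$ is a minimizer. For $t\in(0,1)$,
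$$\psi(c)\le(1-t)\psi(c)+t\psi(x)-t(1-t)d^2(x,c).$$
Rearrange, divide by $t$ and let $t\to0$. □

Let $F(T)$ denote the fixed point set of $T$. A mapping $T$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y$ in its domain. It is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and this inequality holds whenever $y\in F(T)$.

**Lemma 2.2** (see [2, 6]) *Let $\Omega\neq\emptyset$ be an intersection of fixed point sets of quasi-nonexpansive mappings with closed convex domains, and let $f:\Omega\to X$ be a contraction. Then exactly one $u\in\Omega$ satisfies*
$$\langle\overrightarrow{uf(u)},\overrightarrow{pu}\rangle\ge0\qquad(p\in\Omega).\tag{5}$$
*With $a=f(u)$, condition (5) reads*
$$d^2(a,p)\ge d^2(a,u)+d^2(u,p)\qquad(p\in\Omega).\tag{6}$$

*Proof* Let $T$ be one of the mappings and let $p,q\in F(T)$. Since $d(x,Tx)\le2d(x,p)$, the set $F(T)$ is closed. If $x\in[p,q]$, then $d(p,Tx)\le d(p,x)$ and $d(Tx,q)\le d(x,q)$, so $Tx=x$ by uniqueness of geodesics. Thus $\Omega$ is closed and convex.

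Lemma 2.1 gives, for each $b\in X$, a point $Pb\in\Omega$ with $d^2(b,p)\ge d^2(b,Pb)+d^2(Pb,p)$ for all $p\in\Omega$. Adding these inequalities for $(b,p)=(b,Pb')$ and $(b',Pb)$ gives
$$d^2(Pb,Pb')\le\langle\overrightarrow{bb'},\overrightarrow{Pb\,Pb'}\rangle,$$
so $P$ is nonexpansive by (4). Finally, (6) holds exactly when $u$ is the unique fixed point of the contraction $P\circ f$ on $\Omega$. □

The dual space $X^*$ of [13] consists of the classes $[t\overrightarrow{ab}]$, with $t\in\mathbb R$ and $a,b\in X$. Such a class acts by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, and elements with the same action are identified. Its zero is $\mathbf 0=[\overrightarrow{aa}]$.

An operator $A:X\rightrightarrows X^*$, with domain $D(A)=\{x:Ax\ne\emptyset\}$, is *monotone* if $\langle p^*,\overrightarrow{qp}\rangle\ge\langle q^*,\overrightarrow{qp}\rangle$ whenever $p^*\in Ap$ and $q^*\in Aq$. Its *resolvent* of order $\lambda>0$ is
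$$J^A_\lambda x=\{p\in X:[\tfrac1\lambda\overrightarrow{px}]\in Ap\}.$$
The *range condition* says that this set is nonempty for all $x$ and $\lambda$. By definition, $J_\lambda^Ax\subset D(A)$, and $x\in J^A_\lambda x$ exactly when $\mathbf 0\in Ax$.

**Lemma 2.3** (compare [15]) *Let $A$ be monotone and satisfy the range condition. Then its resolvents are single-valued, and $p=J^A_\lambda x$ and $q=J^A_\mu y$ satisfy*
$$d^2(q,p)+d^2(q,y)\le d^2(y,p)+\frac{2\mu}{\lambda}\,d(p,x)\,d(p,q).\tag{7}$$
*In particular,*
$$d^2(J^A_\mu y,u)+d^2(J^A_\mu y,y)\le d^2(y,u)\qquad(u\in A^{-1}(\mathbf 0)).\tag{8}$$

*Proof* For $p\in J^A_\lambda x$ and $q\in J^A_\mu y$, monotonicity says that
$$\langle\overrightarrow{qy},\overrightarrow{qp}\rangle\le\frac\mu\lambda\langle\overrightarrow{px},\overrightarrow{qp}\rangle.$$
For $x=y$ and $\lambda=\mu$ this is $d^2(p,q)\le0$. In general, expand the left side and apply (4) to the right side to get (7). Taking $x=p=u$ gives (8). □

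Let $\eta_m>0$ with $\sum_m\eta_m=1$, and put $\sigma_m=\eta_1+\dots+\eta_m$. For mappings $T_m:C\to C$ of a closed convex set $C$, define
$$W_1x=T_1x,\qquad W_mx=\frac{\sigma_{m-1}}{\sigma_m}W_{m-1}x\oplus\frac{\eta_m}{\sigma_m}T_mx .$$
The infinite convex combination used in [7, 10] is $\bigoplus_m\eta_mT_mx=\lim_mW_mx$.

**Lemma 2.4** (compare [7]) *If the $T_m$ are nonexpansive and have a common fixed point, then $T=\bigoplus_m\eta_mT_m$ is a well-defined nonexpansive mapping of $C$ into $C$, and $F(T)=\bigcap_mF(T_m)$.*

*Proof* Let $p$ be any common fixed point. Each $W_m$ fixes $p$ and is nonexpansive by (3). Hence $d(W_mx,W_{m-1}x)\le2\eta_m d(x,p)/\eta_1$, which is summable. So $T$ exists, is nonexpansive and fixes $p$.

Conversely, let $Tx=x$. The numbers $e_m=\sigma_m[d^2(x,p)-d^2(W_mx,p)]$ are nonnegative and tend to $0$. By (2),
$$e_m\ge e_{m-1}+\frac{\sigma_{m-1}\eta_m}{\sigma_m}\,d^2(W_{m-1}x,T_mx)\qquad(m\ge2).$$
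So all $e_m$ vanish, and $T_mx=W_{m-1}x=W_mx$ for $m\ge2$. Thus $\{W_mx\}$ is constant and equal to its limit $x$, and $T_mx=x$ for all $m$. □

## 3 Main results

We treat nonexpansive mappings in Section 3.1 and quasi-nonexpansive mappings in Section 3.2. The following assumptions apply to both.

- **(H1)** $C\subset X$ is nonempty, closed and convex. The operators $A_1,\dots,A_N:X\rightrightarrows X^*$, $N\ge1$, are monotone and satisfy the range condition, and $D(A_N)\subset C$.
- **(H2)** $f:C\to C$ is a $k$-contraction with $0\le k<1$.
- **(H3)** $\alpha_n,\beta_n\in(0,1)$ and $\lambda^i_n>0$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\liminf_n\beta_n(1-\beta_n)>0$, and $\liminf_n\lambda_n^i>0$ for each $i$.

The mappings $S_n$ send $C$ into $C$. The starting point $x_1\in X$ is any point for which (1) is defined. This means that $y_1\in C$, which is automatic if $x_1\in C$; all later terms then lie in $C$. We write $J_i=J_1^{A_i}$. For an infinite set $I\subset\mathbb N$, "along $I$" means as $n\to\infty$ in $I$.

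### 3.1 Algorithm in Hadamard spaces

The following lemma is the central step.

**Lemma 3.1** *Let $\{z_n\}$ be bounded and $\varphi=\limsup_nd^2(\cdot,z_n)$. Let $a\in X$, and let $u$ be a point of a set $\Omega\subset X$ nearest to $a$. Suppose that for every $x\in X\setminus\Omega$ there is $x'\ne x$ with $\varphi(x')\le\varphi(x)$ and $d(x',u)\le d(x,u)$. Then*
$$\varphi(a)\ge\varphi(u)+d^2(a,u).$$

*Proof* Fix $t\in(0,1)$. The function
$$\psi=t\varphi+(1-t)d^2(\cdot,u)$$
is continuous and strongly convex on $X$. Let $c$ be its unique minimizer, given by Lemma 2.1. Then $c\in\Omega$, for otherwise $c'$ would be a second minimizer. Hence $d(a,c)\ge d(a,u)$.

The right side of (2) is nonnegative, so
$$t\,d^2(c,z_n)+(1-t)d^2(c,u)\ge t(1-t)d^2(u,z_n).$$
Thus $\psi(c)\ge t(1-t)\varphi(u)$, and Lemma 2.1 gives
$$t\varphi(a)+(1-t)d^2(a,u)=\psi(a)\ge\psi(c)+d^2(a,c)\ge t(1-t)\varphi(u)+d^2(a,u).$$
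Therefore $\varphi(a)\ge(1-t)\varphi(u)+d^2(a,u)$. Let $t\to0$. □

The next proposition contains everything we need about the iteration.

**Proposition 3.2** *Assume (H1)–(H3). Let the $S_n$ be quasi-nonexpansive, let $u\in\bigcap_nF(S_n)\cap\bigcap_iA_i^{-1}(\mathbf 0)$, and put $a=f(u)$. The sequences generated by (1) are bounded. If $\{x_n\}$ does not converge to $u$, there is an infinite set $I\subset\mathbb N$ such that, with $\varphi=\limsup_{n\in I}d^2(\cdot,z_n)$,*

- *(a) $d(z_n,S_nz_n)\to0$ along $I$;*
- *(b) $\varphi(J_ix)\le\varphi(x)$ for all $x\in X$ and $1\le i\le N$;*
- *(c) $\varphi(a)<\varphi(u)+d^2(a,u)$.*

*Every infinite subset of $I$ has the same properties.*

*Proof* Put $x_n^0=x_n$ and $x_n^i=J^{A_i}_{\lambda_n^i}x_n^{i-1}$, so that $x_n^N=z_n$. Let
$$s_n=d^2(x_n,u),\qquad r_n=\beta_n(1-\beta_n)\Big[d^2(x_n,S_nz_n)+\sum_{i=1}^Nd^2(x_n^i,x_n^{i-1})\Big].$$
By (8), $d^2(S_nz_n,u)\le d^2(z_n,u)\le s_n-\sum_id^2(x_n^i,x_n^{i-1})$. So (2) gives
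$$d^2(y_n,u)\le s_n-r_n.\tag{9}$$
By (3) and (9),
$$d(x_{n+1},u)\le\big(1-(1-k)\alpha_n\big)d(x_n,u)+\alpha_nd(a,u)\le\max\Big\{d(x_n,u),\frac{d(a,u)}{1-k}\Big\}.$$
Hence $\{x_n\}$ is bounded, and so are $\{x_n^i\}$, $\{S_nz_n\}$, $\{y_n\}$ and $\{f(y_n)\}$.

Let $M=\sup_nd^2(y_n,f(y_n))$ and $\gamma_n=2(1-k)\alpha_n$. Rearrange (2), split $\overrightarrow{y_nf(y_n)}$ at the points $u$ and $a$, and apply (4) to the last piece. This gives
$$
\begin{aligned}
s_{n+1}&\le d^2(y_n,u)+2\alpha_n\langle\overrightarrow{y_nf(y_n)},\overrightarrow{uy_n}\rangle+M\alpha_n^2\\
&\le d^2(y_n,u)+2\alpha_n\big[-d^2(y_n,u)+\langle\overrightarrow{ua},\overrightarrow{uy_n}\rangle+k\,d^2(y_n,u)\big]+M\alpha_n^2\\
&=(1-\gamma_n)d^2(y_n,u)+\alpha_n\delta_n,
\end{aligned}
$$
where
$$\delta_n=d^2(u,y_n)+d^2(a,u)-d^2(a,y_n)+M\alpha_n$$
is bounded. Choose $n_0$ with $\gamma_n\le\frac12$ for $n\ge n_0$. By (9),
$$s_{n+1}\le(1-\gamma_n)s_n-\tfrac12r_n+\alpha_n\delta_n\qquad(n\ge n_0).\tag{10}$$

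Now suppose that $0<\varepsilon<\limsup_ns_n$, and let
$$I=\{n\ge n_0:\ s_{n+1}-\varepsilon>(1-\gamma_n)(s_n-\varepsilon)\}.$$
This set is infinite. Otherwise, for some $m\ge n_0$ and all $n\ge m$, we would have $s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{j=m}^n(1-\gamma_j)$, and the product tends to $0$ because $\sum_j\gamma_j=\infty$. For $n\in I$, inequality (10) yields
$$\tfrac12r_n+2(1-k)\varepsilon\,\alpha_n<\alpha_n\delta_n.\tag{11}$$
Only (11) is used from here on, so $I$ may be replaced by any infinite subset.

By (11), $r_n\to0$ along $I$. Since $\liminf_n\beta_n(1-\beta_n)>0$, the mutual distances of the points $x_n^0,\dots,x_n^N$, $S_nz_n$ and $y_n$ tend to $0$ along $I$. This proves (a), and shows that $\varphi$ can be computed from any of these sequences.

For $x\in X$, inequality (7) with $p=x_n^i$ and $q=J_ix$ gives
$$d^2(J_ix,x_n^i)\le d^2(x,x_n^i)+\frac{2}{\lambda_n^i}\,d(x_n^i,x_n^{i-1})\,d(x_n^i,J_ix).$$
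The last term tends to $0$ along $I$, which proves (b).

Finally, (11) gives $\delta_n>2(1-k)\varepsilon$ on $I$, that is,
$$d^2(a,y_n)<d^2(u,y_n)+d^2(a,u)+M\alpha_n-2(1-k)\varepsilon.$$
Taking upper limits along $I$ proves (c). □

We can now prove the main theorem.

**Theorem 3.3** *Assume (H1)–(H3). Let $T_m:C\to C$, $m\ge1$, be nonexpansive mappings with*
$$\Omega=\bigcap_{m=1}^\infty F(T_m)\cap\bigcap_{i=1}^NA_i^{-1}(\mathbf 0)\ne\emptyset,$$
*and let $\eta_m>0$ with $\sum_m\eta_m=1$. Let $\{x_n\}$ be generated by (1) with $S_n=\bigoplus_m\eta_mT_m$ for all $n$. Then $\{x_n\}$ converges strongly to the unique $u\in\Omega$ satisfying (5).*

*Proof* Put $T=\bigoplus_m\eta_mT_m$. By Lemma 2.4, $T$ is nonexpansive and $\Omega=F(T)\cap\bigcap_iF(J_i)$. Each $J_i$ is quasi-nonexpansive by (8), so Lemma 2.2 provides $u$. By (6), $u$ is the point of $\Omega$ nearest to $a=f(u)$.

Suppose that $\{x_n\}$ does not converge to $u$, and take $I$ and $\varphi$ from Proposition 3.2. By (a),
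$$\varphi(Tx)=\limsup_{n\in I}d^2(Tx,Tz_n)\le\varphi(x)\qquad(x\in C).$$
Let $x\in X\setminus\Omega$. If $J_ix\ne x$ for some $i$, put $x'=J_ix$. Otherwise $x\in D(A_N)\subset C$ and $Tx\ne x$, and we put $x'=Tx$. In both cases $d(x',u)\le d(x,u)$, and $\varphi(x')\le\varphi(x)$ by (b) or the last display. So Lemma 3.1 applies, and its conclusion contradicts (c). □

*Remark* Theorem 3.3 contains [10, Theorem 3.3], which assumes in addition that $k<1/2$ and $\sum_{j\ge n}\sum_{m>j}\eta_m\to0$. Taking all $T_m$ equal gives [10, Proposition 3.2].

### 3.2 Algorithm in reflexive Hadamard spaces

A sequence $\{z_n\}$ *w-converges* to $p$ if $\langle\overrightarrow{pz_n},\overrightarrow{px}\rangle\to0$ for all $x\in X$. The space is *reflexive* if closed balls are sequentially compact for this convergence [5]. A bounded sequence *$\Delta$-converges* to $p$ if, for each of its subsequences $\{z_{n_j}\}$, the point $p$ is the unique minimizer of $\limsup_jd^2(\cdot,z_{n_j})$. For $T:C\to C$, let $\widehat F(T)$ be the set of $p\in C$ that are $\Delta$-limits of sequences $\{z_n\}\subset C$ with $d(z_n,Tz_n)\to0$.

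**Theorem 3.4** *Assume (H1)–(H3), and let $X$ be reflexive. Let $T_n:C\to C$ be quasi-nonexpansive mappings that converge uniformly on bounded subsets of $C$ to a mapping $T$ with $\widehat F(T)\subset\bigcap_nF(T_n)$. Suppose that*
$$\Omega=\bigcap_{n=1}^\infty F(T_n)\cap\bigcap_{i=1}^NA_i^{-1}(\mathbf 0)\ne\emptyset.$$
*Then the sequence $\{x_n\}$ generated by (1) with $S_n=T_n$ converges strongly to the unique $u\in\Omega$ satisfying (5).*

*Proof* Lemma 2.2 provides $u$; put $a=f(u)$. Suppose that $\{x_n\}$ does not converge to $u$, and take $I$ from Proposition 3.2. After shrinking $I$, we may assume that $z_n$ w-converges to some $p$ along $I$. This means that $d^2(x,z_n)-d^2(p,z_n)\to d^2(x,p)$ along $I$ for every $x$. Hence
$$\varphi(x)=\varphi(p)+d^2(x,p)\qquad(x\in X).\tag{12}$$
The same identity holds for every further subsequence, so $z_n$ $\Delta$-converges to $p$ along $I$.

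By (b) and (12), $J_ip=p$ for all $i$, and in particular $p\in C$. By (a) and uniform convergence, $d(z_n,Tz_n)\to0$ along $I$, so $p\in\widehat F(T)$. Thus $p\in\Omega$. Now (12) and (6) give
$$\varphi(a)-\varphi(u)=d^2(a,p)-d^2(u,p)\ge d^2(a,u),$$
which contradicts (c). □

*Remark* The hypotheses of [10, Theorem 3.4] include $\widehat F(T)=F(T)=\bigcap_nF(T_n)$, where $T$ is the pointwise limit of the $T_n$. They also include the AKTT condition of [1], namely $\sum_n\sup_{z\in K}d(T_{n+1}z,T_nz)<\infty$ for every bounded $K\subset C$. This condition implies uniform convergence on bounded sets, so that theorem follows from Theorem 3.4.

## 4 Application

Let $g:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. By [13, 15], its subdifferential $\partial g$ is monotone and satisfies the range condition. Its domain lies in $\{g<\infty\}$, its zeros are the minimizers of $g$, and
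$$J^{\partial g}_\lambda x=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1{2\lambda}d^2(y,x)\Big].$$
Theorem 3.3 therefore has the following consequence.

**Corollary 4.1** *Let $C\subset X$ be closed and convex, and let $g_1,\dots,g_N$ be proper, convex and lower semicontinuous functions on $X$ with $\{g_N<\infty\}\subset C$. Assume (H2) and (H3). Let $T_m:C\to C$ be nonexpansive mappings with $\Omega=\bigcap_mF(T_m)\cap\bigcap_i\operatorname{argmin}g_i\ne\emptyset$, and let $\eta_m>0$ with $\sum_m\eta_m=1$. Then iteration (1), with $x_1\in C$, $A_i=\partial g_i$ and $S_n=\bigoplus_m\eta_mT_m$, converges strongly to the unique $u\in\Omega$ satisfying (5).*
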